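# Sharp Regularization Thresholds in Schatten Norms for White Functionals of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the regularization parameter $\epsilon_n$ may vanish when the normalized autocovariance operator of a process is estimated from one trajectory in a reproducing kernel Hilbert space. Cuturi, Vert and d'Aspremont required $\epsilon_n\gg(\log n/n)^{1/3}$. For their autoregressive model we show that the exact threshold is $\log n/n$ in operator norm, $n^{-1/2}$ in Hilbert-Schmidt norm, and $n^{-\min\{(p-1)/p,\ p/(p+2)\}}$ in the Schatten norm of order $p<\infty$. Convergence is almost sure and the parameter may depend on the data. We also obtain the exact thresholds for a much larger class of nonlinear processes, which need not be mixing or Markovian.

## 1 Introduction

Many kernel methods measure dependence through a covariance operator normalized on both sides by an inverse square root. That inverse must be regularized, and one would like to know how little regularization is enough.

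For *independent* observations, Fukumizu, Bach and Gretton [1] proved consistency in operator norm when $n^{1/3}\epsilon_n\to\infty$. The same condition gives consistency in Hilbert-Schmidt norm when the target is Hilbert-Schmidt [2].

For *dynamical systems*, Cuturi, Vert and d'Aspremont [3] detect anomalies with white functionals, that is, functions of the state whose successive values are weakly correlated. Their criteria are Rayleigh quotients built from the normalized autocovariance operator $V$. Their main result [3, Theorem 3] asserts that the regularized estimate $V_n$ converges to $V$ when $V$ is compact, $\epsilon_n\to0$ and $(\log n/n)^{1/3}/\epsilon_n\to0$. Its proof uses Bosq's rates for bounded autoregressive Hilbertian processes [4]. The exponent $1/3$ still appears in recent work on dependent data [5].

This paper replaces that condition with necessary and sufficient ones, in every Schatten norm. It also replaces the autoregressive model with a polynomial forgetting condition in Wasserstein distance. Mixing arguments are not available here, since even a bounded scalar autoregression can fail to be strongly mixing [6]. We decompose the error into martingales at dyadic time scales instead. The variance at each scale is then bounded by a covariance estimate at the next scale, and these bounds can be solved together.

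Section 2 defines the processes and the error that we study. Section 3 proves the convergence theorem, and Section 4 shows that its conditions cannot be weakened. Section 5 compares it with earlier results, and Section 6 applies it to the population model of [3].

## 2 Criteria to measure dependence and accuracy

Let $\mathcal H$ be the separable reproducing kernel Hilbert space of a bounded kernel, with measurable feature map $\varphi$. For a process $(Z_t)_{t\in\mathbb Z}$ such that the law of $(Z_{t-1},Z_t)$ does not depend on $t$, put
$$\phi_t=\varphi(Z_t)-\mathbb E\varphi(Z_t),\qquad C=\mathbb E[\phi_t\otimes\phi_t],\qquad D=\mathbb E[\phi_t\otimes\phi_{t+1}],$$
where $f\otimes g$ is the map $x\mapsto\langle f,x\rangle g$. After rescaling the kernel we may assume $\|\phi_t\|\le1$. We restrict all operators to the closure of the range of $C$, which contains every $\phi_t$ almost surely, so that $C$ is injective. There is then a unique contraction $V$ with $D=C^{1/2}VC^{1/2}$ [7].

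We use the estimators of [3]. With $\hat\phi_t=\phi_t-\frac1{n+1}\sum_{s=0}^n\phi_s$, they are
$$C_n=\frac1{n-1}\sum_{t=1}^n\hat\phi_t\otimes\hat\phi_t,\qquad D_n=\frac1{n-1}\sum_{t=1}^{n-1}\hat\phi_t\otimes\hat\phi_{t+1},$$
$$V_n=(C_n+\epsilon_nI)^{-1/2}D_n(C_n+\epsilon_nI)^{-1/2}.$$

Fix a filtration $(\mathcal F_t)_{t\in\mathbb Z}$ to which $\phi$ is adapted. We write $\mathcal L$ for a law and $\mathcal W_2$ for the quadratic Wasserstein distance, which is the smallest value of $(\mathbb E\|X-X'\|^2)^{1/2}$ over all couplings of two laws.

**Definition 1 (Short memory).** *For $j\ge0$, let $\theta_j$ be the smallest constant such that*
$$\mathcal W_2\big(\mathcal L(\phi_{t-1},\phi_t\mid\mathcal F_s),\ \mathcal L(\phi_0,\phi_1)\big)\le\theta_j\quad\text{a.s. whenever }t-s\ge j.$$
*Put $\Theta(x)=\sum_{k\ge0,\ 2^k\le x}2^{k/2}\theta_{2^k-1}$. The process has short memory if $\Theta(\infty)<\infty$, or equivalently if $\sum_{j\ge1}\theta_j/\sqrt j<\infty$.*

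The model behind [3, Theorem 3] is the standard ARH(1) process
$$\phi_t=\rho\,\phi_{t-1}+\xi_t,$$
where the $\xi_t$ are i.i.d. and centered, $\rho$ is compact and $\|\rho^{j_0}\|<1$ for some $j_0$. Take the filtration of the noise. Restarting the recursion at time $s$ from an independent copy of $\phi_s$, with the same later noise, moves $\phi_{s+j}$ by at most $2\|\rho^j\|$. Hence $\theta_j$ decays geometrically and the process has short memory.

The same coupling applies to i.i.d. uniformly contracting random maps of a bounded metric space, whenever $\varphi$ is Hölder continuous. Uniformly mixing processes with coefficients $\varphi_{\rm mix}$ satisfy $\theta_j^2\le8\varphi_{\rm mix}(j-1)$, by maximal coupling.

We write $\|\cdot\|_p$ for the $\ell^p$ norm of the singular values and $\mathcal S_p$ for the corresponding Schatten class. Thus $\|\cdot\|_2$ is the Hilbert-Schmidt norm, $\|\cdot\|=\|\cdot\|_\infty$ is the operator norm, and $\mathcal S_\infty$ is the class of compact operators.

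**Definition 2 (Relative error).** *For $\epsilon>0$, $S=C+\epsilon I$ and $1\le p\le\infty$, let*
$$\Delta_{n,p}(\epsilon)=\|S^{-1/2}(C_n-C)S^{-1/2}\|_p+\|S^{-1/2}(D_n-D)S^{-1/2}\|_p.$$

This quantity is nonincreasing in $\epsilon$, since increasing $\epsilon$ multiplies $S^{-1/2}$ by a commuting contraction.

Because $V_n$ has finite rank, $\|V_n-V\|_p\to0$ forces $V\in\mathcal S_p$. Theorem 3 of [3] is printed with the Hilbert-Schmidt norm and a merely compact $V$. It must therefore be read either in operator norm or with $V\in\mathcal S_2$. We improve it under both readings.

## 3 Asymptotics for the empirical estimator of $V$

### 3.1 Almost sure convergence in Schatten norms

For $1\le p<\infty$ define
$$\beta(p)=\begin{cases}(p-1)/p,&1\le p\le2,\\ p/(p+2),&p\ge2.\end{cases}$$

**Theorem 3.** *Let $1<p\le\infty$. Assume that the process has short memory and that $V\in\mathcal S_p$. With probability one, $\|V_n-V\|_p\to0$ simultaneously for all positive sequences $\epsilon_n\to0$ such that*

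- *(a) $\liminf n^{\beta(p)}\epsilon_n>0$, if $p<\infty$;*
- *(b) $n\epsilon_n/\log n\to\infty$, if $p=\infty$;*
- *(c) $\liminf n\epsilon_n/\log n>0$, if $p=\infty$ and the process is ARH(1).*

The proof has a probabilistic ingredient, established in Section 3.3, and a deterministic one. Throughout, $K$ denotes an absolute constant and $K_p$ a constant depending only on $p$.

**Proposition 4.** *(i) Let $0<\epsilon\le1$, $2\le u\le n$ and $\eta=\Theta(n/u)\sqrt{2u/(n\epsilon)}$. With probability at least $1-\epsilon^{-1}ue^{-u}\log_2n$,*
$$\Delta_{n,\infty}(\epsilon)\le K\Big(\eta+\eta^4+\frac1{n\epsilon}\Big).$$
*(ii) Under short memory, $\Delta_{n,p}(cn^{-\beta(p)})\to0$ almost surely, for every $c>0$ and $1<p<\infty$.*

For $u=5\log n$ and $\epsilon\ge1/n$, the failure probabilities in (i) are summable in $n$. We use this choice, with the Borel-Cantelli lemma, in all asymptotic arguments.

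**Lemma 5.** *Fix a sample path. Let $V\in\mathcal S_p$, $\epsilon_n\to0$, $S=C+\epsilon_nI$ and $S_n=C_n+\epsilon_nI$. Suppose that for some constant $\Lambda\ge1$,*
$$\|S^{-1/2}(D_n-D)S^{-1/2}\|_p\to0,\qquad\|S^{-1/2}(C_n-C)\|\to0,\qquad S\preceq\Lambda S_n\ \text{ for large }n.\tag{1}$$
*Then $\|V_n-V\|_p\to0$. The conditions (1) hold if $\Delta_{n,p}(\epsilon_n)\to0$, and they persist when $\epsilon_n$ is increased.*

*Proof.* The last sentence follows directly from the definitions. Put $A_n=S_n^{-1/2}S^{1/2}$ and $T_n=S_n^{-1/2}C^{1/2}$. Both have norm at most $\sqrt\Lambda$ for large $n$, and
$$V_n=A_nS^{-1/2}(D_n-D)S^{-1/2}A_n^*+T_nVT_n^*.$$
The first term tends to zero in $\mathcal S_p$. If $f$ is an eigenvector of $C$ with eigenvalue $g>0$, then
$$A_nf-f=\big(\sqrt{g+\epsilon_n}\,I+S_n^{1/2}\big)^{-1}A_nS^{-1/2}(C-C_n)f\longrightarrow0.$$
Hence $T_nf=\sqrt{g/(g+\epsilon_n)}\,A_nf\to f$. These eigenvectors span a dense subspace, so $T_n\to I$ strongly. It follows that $T_nFT_n^*\to F$ in trace norm for every $F$ of finite rank. Such operators are dense in $\mathcal S_p$ and the $T_n$ are bounded, so $T_nVT_n^*\to V$ in $\mathcal S_p$. □

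*Proof of Theorem 3(a) and (b).* For (a), apply Proposition 4(ii) with $c=1,\frac12,\frac13,\dots$, and then Lemma 5. For (b), Proposition 4(i) shows that almost surely, for all integers $c\ge1$,
$$\limsup_n\Delta_{n,\infty}(c\log n/n)\le K(\bar\eta+\bar\eta^4),\qquad\bar\eta=\Theta(\infty)\sqrt{10/c}.\tag{2}$$
By monotonicity, $\Delta_{n,\infty}(\epsilon_n)\to0$ whenever $n\epsilon_n/\log n\to\infty$, and Lemma 5 applies. □

Part (c) is proved in Section 3.4.

### 3.2 Inequalities for martingales and for second moments

Put $\psi(x)=e^x-1-x$. Let $M_i=d_1+\dots+d_i$, $0\le i\le N$, be a martingale of self-adjoint operators whose increments satisfy the deterministic bounds $\|d_i\|\le b$ and $\|d_i\|_1\le a$. For $\lambda>0$ write
$$W_i=\sum_{j\le i}\mathbb E_{j-1}d_j^2,\qquad W=W_N,\qquad\overline M=\max_i\|M_i\|,\qquad h=\psi(\lambda b)/b^2.$$
Note that $h\le\lambda^2$ when $\lambda b\le1$.

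We use the following result of Tropp [8]: in finite dimension, $\operatorname{tr}\exp(\lambda M_i-hW_i)$ is a supermartingale. Part (i) below is a variant of Minsker's dimension-free Freedman inequality [9, Theorem 3.2], and follows his argument. Part (ii) removes logarithmic factors when $p$ is finite.

**Lemma 6.** *(i) For $u>0$, $\ \mathbb P(\lambda\overline M>u+h\|W\|)\le2hNa^2/\psi(u)$.*

*(ii) Let $\lambda b\le1$, $2\le p<\infty$ and $y,z>0$. The event*
$$\Big\{\lambda\overline M\le y,\quad\lambda^2\|W\|\le1,\quad\lambda\|M_N\|_p>K_p(z+\lambda^2\operatorname{tr}W)^{1/p}\Big\}$$
*has probability at most $\exp\big(-z^2/(32e^{2y+2}N\lambda^2a^2)\big)$.*

*Proof.* Suppose first that the dimension is finite. Put
$$H_i=(\lambda M_i-hW_i)\oplus(-\lambda M_i-hW_i),\qquad\Phi_i=\operatorname{tr}(e^{H_i}-I).$$
Then $\Phi$ is a supermartingale with $\Phi_0=0$, and
$$\operatorname{tr}\psi(H_i)=\Phi_i+2h\operatorname{tr}W_i.\tag{3}$$

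On the event in (i), some $H_i$ has an eigenvalue above $u$. Stop at the first such index, or at $N$ if there is none, and take expectations in (3). Since $\psi\ge0$ and $\operatorname{tr}W\le Na^2$, this gives (i).

For (ii), let $\tau$ be the first index with $\lambda\|M_i\|>y$, or $N$ if there is none. For $i\le\tau$, both $H_{i-1}$ and $H_i$ are at most $(y+1)I$, and
$$\|H_i-H_{i-1}\|_1\le2(\lambda a+hab)\le4\lambda a.$$
Differentiating the trace exponential along the segment between them gives $|\Phi_i-\Phi_{i-1}|\le4e^{y+1}\lambda a$. By Azuma's inequality for supermartingales, $\mathbb P(\Phi_\tau>z)$ is at most the stated bound.

Suppose now that $\Phi_\tau\le z$, $\lambda\overline M\le y$ and $\lambda^2\|W\|\le1$. Then $\tau=N$. The positive eigenvalues of $\lambda M_N\oplus(-\lambda M_N)$ are the nonzero singular values of $\lambda M_N$, and this operator is at most $(H_N)_++h(W\oplus W)$. The min-max principle gives
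$$\lambda\|M_N\|_p\le\|(H_N)_+\|_p+2\|hW\|_p.$$
Since $p\ge2$, we have $x_+^p\le K_p\psi(x)$ for all real $x$. Moreover $\|hW\|_p^p\le\lambda^2\operatorname{tr}W$. Together with (3), this proves (ii).

In infinite dimension, apply these bounds to $\Pi M_i\Pi$, for finite rank projections $\Pi\uparrow I$. Since $(\Pi d\Pi)^2\preceq\Pi d^2\Pi$, compression does not increase $\|W\|$, $\operatorname{tr}W$ or $\overline M$. The Schatten norms of $\Pi M_i\Pi$ converge to those of $M_i$. Each event is thus contained in the lower limit of its compressed versions, and Fatou's lemma concludes. □

In the next lemma, the important point is that the bound on $B^2$ is linear in $\Gamma$ and only quadratic in $\delta$, even when $\delta$ is large.

**Lemma 7.** *Let $X,X'$ be square integrable vectors in a separable Hilbert space, with laws at distance $\mathcal W_2$ at most $\delta$. Put $\Gamma=\mathbb E[X\otimes X]$, $\Sigma=\mathbb E[X'\otimes X']$ and $B=\Gamma-\Sigma$. If $\Sigma\preceq I$, then*
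$$\|B\|_2\le2\delta+\delta^2,\qquad\|B\|_1\le\delta\big(\sqrt{\operatorname{tr}\Gamma}+\sqrt{\operatorname{tr}\Sigma}\big),\qquad B^2\preceq12\delta^2(I+\Gamma).$$

*Proof.* Take an optimal coupling and put $U=X-X'$, $G=\mathbb E[U\otimes X']$ and $R=\mathbb E[U\otimes U]$. Then $B=G+G^*+R$. The Cauchy-Schwarz inequality and $\Sigma\preceq I$ give $\|Gf\|^2\le\mathbb E\langle U,f\rangle^2$ for every $f$, so $\|G\|_2\le\delta$. Since $\|R\|_1\le\delta^2$, the first bound follows. The second follows from $B=\mathbb E[U\otimes X+X'\otimes U]$. Finally $R^2\preceq\delta^2R\preceq2\delta^2(\Gamma+I)$, so that
$$B^2\preceq2(G+G^*)^2+2R^2\preceq8\delta^2I+4\delta^2(\Gamma+I).\qquad□$$

### 3.3 Bounds on the relative error

*Proof of Proposition 4.*

**Step 1: reduction to one second-moment operator.** Let $S=C+\epsilon I$, $r=1/\epsilon$ and $x_t=S^{-1/2}\phi_t$. In $\mathcal H\oplus\mathcal H\oplus\mathbb R$, put $X_t=\frac12(x_{t-1},x_t,1)$. These vectors are adapted and identically distributed, and for $s\le t$,
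$$\|X_t\|^2\le r,\qquad\Sigma:=\mathbb E[X_t\otimes X_t]\preceq I,\qquad\mathcal W_2\big(\mathcal L(X_t\mid\mathcal F_s),\mathcal L(X_t)\big)\le\sqrt r\,\theta_{t-s}.\tag{4}$$
With all sums over $1\le t\le n$, let
$$Q_0=\tfrac1n\sum X_t\otimes X_t,\quad\tilde C=\tfrac1n\sum x_t\otimes x_t,\quad\tilde D=\tfrac1n\sum x_{t-1}\otimes x_t,\quad\bar x=\tfrac1n\sum x_t.$$

The averages of $x_t$ over $\{0,\dots,n\}$, $\{0,\dots,n-1\}$ and $\{1,\dots,n\}$ differ by at most $2\sqrt r/n$. In the whitened versions of $C_n$ and $D_n$, adding one summand or replacing $1/(n-1)$ by $1/n$ costs at most $Kr/n$ in trace norm. Therefore
$$\|S^{-1/2}D_nS^{-1/2}-\tilde D+\bar x\otimes\bar x\|_1\le Kr/n,\tag{5}$$
and the same holds with $C_n,\tilde C$ in place of $D_n,\tilde D$. Now $\tilde C-\mathbb E\tilde C$, $\tilde D-\mathbb E\tilde D$ and $\bar x$ are blocks of $4(Q_0-\Sigma)$. Hence
$$\Delta_{n,p}(\epsilon)\le K\big(\|Q_0-\Sigma\|_p+\|Q_0-\Sigma\|^2+r/n\big).\tag{6}$$

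**Step 2: one martingale for each time scale.** Let $J$ be the largest integer with $2^J\le n/u$. For $0\le k\le J$ define
$$t_k=2^k(\lfloor t/2^k\rfloor-1)+1,\qquad\Gamma_{k,t}=\mathbb E[X_t\otimes X_t\mid\mathcal F_{t_k}],\qquad Q_k=\frac1n\sum_{t=1}^n\Gamma_{k,t},$$
$$\delta_k=\sqrt r\,\theta_{2^k-1},\qquad\eta_k=\delta_k\sqrt{2^{k+1}u/n}.$$
Since $t_0=t$, this agrees with the definition of $Q_0$. Also $\sum_{k\le J}\eta_k=\eta$. As $t-t_k\ge2^k-1$, Lemma 7 applies almost surely to $\Gamma_{k,t}-\Sigma$ with $\delta=\delta_k$. In particular, since $\delta_J\le\eta_J$,
$$\|Q_J-\Sigma\|_2\le2\eta_J+\eta_J^2.\tag{7}$$

Fix $k<J$ and put $m=2^{k+1}$, so that $mu\le n$. We may assume $\eta_k>0$, for otherwise $Q_k=Q_{k+1}=\Sigma$. Write
$$Q_k-Q_{k+1}=\sum_ld_l,\qquad d_l=\frac1n\sum_{1\le t\le n,\ \lfloor t/m\rfloor=l}(\Gamma_{k,t}-\Gamma_{k+1,t}).$$
For $t$ in block $l$ we have $m(l-1)+1=t_{k+1}\le t_k\le ml+1$. Thus $d_l$ is $\mathcal F_{ml+1}$-measurable and centered given $\mathcal F_{m(l-1)+1}$.

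We obtain a martingale with $N\le2n/m$ increments. By Lemma 7 we may take $b=\frac{2m}n(2\delta_k+\delta_k^2)$ and $a=\frac{4m}n\delta_k\sqrt r$, so that
$$ub\le4\eta_k+2\eta_k^2,\qquad Na^2\le32r\eta_k^2/u.\tag{8}$$
The square is operator convex, and a conditional variance is at most the conditional second moment. Hence
$$W\preceq\frac m{n^2}\sum_{t=1}^n\mathbb E\big[(\Gamma_{k,t}-\Sigma)^2\mid\mathcal F_{t_{k+1}}\big].$$
The last two bounds of Lemma 7 then give
$$W\preceq\frac{12\eta_k^2}u(I+Q_{k+1}),\qquad\operatorname{tr}W\le\frac{2\eta_k^2}u(\operatorname{tr}Q_{k+1}+\operatorname{tr}\Sigma).\tag{9}$$

**Step 3: operator norm.** Let $\mathcal E=\max_{k\le J}\|Q_k-\Sigma\|$. At scale $k$, apply Lemma 6(i) with $\lambda=u/(24\eta_k(1+\eta))$. By (8), $\lambda b\le1$. Since $\psi(u)\ge e^u/2$ for $u\ge2$, outside an event of probability $rue^{-u}$ we have
$$\|Q_k-Q_{k+1}\|\le\overline M\le\frac u\lambda+\lambda\|W\|\le24\eta_k(1+\eta)+\frac{\eta_k(2+\mathcal E)}{2(1+\eta)}.\tag{10}$$
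Summing over $k<J$ and adding (7) yields $\mathcal E\le24\eta(1+\eta)+\eta+\mathcal E/2$. Thus, with probability at least $1-rue^{-u}\log_2n$, all the bounds (10) hold and
$$\mathcal E\le50\eta(1+\eta).\tag{11}$$
With (6), this proves (i). If $\eta\le1/100$, then on the same event $\mathcal E\le1$, and $\overline M\le26\eta_k$ at each scale $k$.

**Step 4: traces.** Assume short memory from now on. Take $u=5\log n$ and let $\epsilon\to0$ along any deterministic sequence. If $g_i$ are the eigenvalues of $C$, dominated convergence gives
$$\frac{\operatorname{tr}\Sigma}r=\frac\epsilon4+\frac12\sum_i\frac{\epsilon g_i}{g_i+\epsilon}\longrightarrow0.$$
Steps 2 and 3 apply to any adapted, identically distributed sequence satisfying (4). The scalars $\|X_t\|/\sqrt r$ form such a sequence, with $1$ in place of $r$. For them, (11) shows that $\max_k|\operatorname{tr}Q_k-\operatorname{tr}\Sigma|/r\to0$ almost surely. Hence
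$$\operatorname{tr}\Sigma+\max_{k\le J}\operatorname{tr}Q_k=o(r)\quad\text{a.s.}\tag{12}$$

**Step 5: Schatten norms.** Let $r=n^\beta/c$ with $0<\beta<1$, so that $\eta\to0$, and let $2\le q<\infty$. At scale $k$, apply Lemma 6(ii) with exponent $q$ and
$$\lambda=\frac{\sqrt u}{6\eta_k},\qquad y=5\sqrt u,\qquad z=r^{3/4}.$$
For large $n$, (8) gives $\lambda b\le1$ and $N\lambda^2a^2\le r$. On the event of Step 3 we have $\lambda\overline M\le y$ and, by (9), $\lambda^2\|W\|\le1$. The additional failure probability over all scales is at most
$$J\exp\big(-\sqrt r/(32e^{10\sqrt u+2})\big).$$
This is summable in $n$, because $e^{10\sqrt u}=n^{o(1)}$.

We sum over the scales and use (7), (9) and (12). Almost surely, for large $n$,
$$\|Q_0-\Sigma\|_q\le3\eta+\frac{6K_q\eta}{\sqrt u}\Big(r^{3/4}+\operatorname{tr}\Sigma+\max_k\operatorname{tr}Q_k\Big)^{1/q}=o\big(r^{1/q}\sqrt{r/n}\big).\tag{13}$$
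The last equality uses $\eta/\sqrt u\le\Theta(\infty)\sqrt{2r/n}$ and $\sqrt u=o(r^{1/q})$.

Now take $\beta=\beta(p)$. If $p\ge2$, then (13) with $q=p$ gives $\|Q_0-\Sigma\|_p\to0$. If $1<p<2$, we combine (13) for $q=2$ with $\|Q_0-\Sigma\|_1\le2r$ and Hölder's inequality:
$$\|Q_0-\Sigma\|_p\le\|Q_0-\Sigma\|_1^{2/p-1}\|Q_0-\Sigma\|_2^{2-2/p}=o\big(rn^{-(p-1)/p}\big)=o(1).$$
In both cases (6) proves (ii). □

### 3.4 The critical scale for autoregressive processes

At the scale $\log n/n$ the relative error need not vanish. The conditions (1) can still be checked, using the independence of the noise.

*Proof of Theorem 3(c).* By Lemma 5, it suffices to prove (1) almost surely for $\epsilon=c\log n/n$, for each fixed $c>0$. We keep the notation of Section 3.3.

By (2), there is $c'\ge c$ such that $\epsilon'=c'\log n/n$ eventually satisfies $C+\epsilon'I\preceq2(C_n+\epsilon'I)$. The third condition in (1) follows, with $\Lambda=2c'/c$.

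For the second condition we use Gordin's martingale approximation [10]. Let $Y_t$ be either $\phi_t\in\mathcal H$ or $\phi_t\otimes\phi_t-C\in\mathcal S_2$. Both are centered, $2$-Lipschitz functions of $\phi_t$. Hence $U_t=\sum_{j\ge0}\mathbb E[Y_{t+j}\mid\mathcal F_t]$ has norm at most $2\sum_j\theta_j<\infty$, and
$$\sum_{t=1}^nY_t=U_1-U_{n+1}+\sum_{t=1}^n\big(U_{t+1}-\mathbb E[U_{t+1}\mid\mathcal F_t]\big).$$
A Hilbert-valued martingale started at $0$, with increments bounded by $b$, exceeds $z$ in norm by time $N$ with probability at most $2e^{-z^2/(2Nb^2)}$ [11, Theorem 3.5]. Applying this along $N=2^i$ shows that, almost surely,
$$\Big\|\frac1n\sum_{t=1}^nY_t\Big\|=O\big(\sqrt{\log\log n/n}\big)=o(\sqrt\epsilon).\tag{14}$$
Thus $\bar x\to0$ and $\|C_n-C\|=o(\sqrt\epsilon)$, which gives the second condition.

By (5), it remains to prove $\|\tilde D-\mathbb E\tilde D\|\to0$. Put
$$\tilde\rho=S^{-1/2}\rho S^{1/2},\qquad w_t=S^{-1/2}\xi_t,\qquad F_n=\frac1n\sum_{t=1}^nx_{t-1}\otimes x_{t-1}-\mathbb E[x_0\otimes x_0].$$
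Since $x_t=\tilde\rho x_{t-1}+w_t$,
$$\tilde D-\mathbb E\tilde D=\tilde\rho F_n+\frac1n\sum_{t=1}^nx_{t-1}\otimes w_t.\tag{15}$$

Consider the first term. The self-adjoint operators $F_n$ are almost surely bounded, by (11). By (14), $F_nf\to0$ for each eigenvector $f$ of $C$. Hence $F_n\to0$ strongly. From $\rho C=D$ we get $\rho C^{1/2}=C^{1/2}V$, and so
$$\tilde\rho=S^{-1/2}C^{1/2}V+S^{-1/2}\rho\,(S^{1/2}-C^{1/2}).$$
Here $\|S^{1/2}-C^{1/2}\|\le\sqrt\epsilon$, while $S^{-1/2}C^{1/2}\to I$ and $\sqrt\epsilon S^{-1/2}\to0$ strongly. As $V$ and $\rho$ are compact, $\|\tilde\rho-V\|\to0$. Compactness also gives $\|VF_n\|=\|F_nV^*\|\to0$. Therefore $\|\tilde\rho F_n\|\to0$.

For the second term, let $B_t=x_{t-1}\otimes w_t/n$ and apply Lemma 6(i) to the increments $d_t=\begin{pmatrix}0&B_t\\B_t^*&0\end{pmatrix}$. We may take
$$b=(1+\|\rho\|)\frac rn=\frac{1+\|\rho\|}{c\log n},\qquad a=2b.$$
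The vector $w_t$ is independent of the past, and $\mathbb E[w_t\otimes w_t]\preceq\mathbb E[x_t\otimes x_t]\preceq I$. By (12), almost surely,
$$\|W\|\le\frac4n\max\big\{\operatorname{tr}Q_0,\ (1+\|F_n\|)\operatorname{tr}\Sigma\big\}=o(b).$$
Fix an integer $\kappa\ge1$, and take $\lambda=\kappa/b$ and $u=5\log n$. The failure probabilities $8n\psi(\kappa)/\psi(u)$ are summable. Almost surely, for large $n$,
$$\overline M\le\frac{ub}\kappa+\frac{\psi(\kappa)}\kappa\frac{\|W\|}b=\frac{5(1+\|\rho\|)}{c\kappa}+o(1).$$
Since $\kappa$ is arbitrary, the second term of (15) tends to zero. □

## 4 Selecting $\epsilon_n$: the thresholds cannot be lowered

All the examples in this section use the linear kernel on a ball of $\ell^2$, which is bounded and continuous.

### 4.1 Necessity of the three conditions

**Theorem 8.** *Let $\epsilon_n\to0$ be positive and deterministic. In each of the following cases there is a short memory process with $V\in\mathcal S_p$ for which $\|V_n-V\|_p$ does not tend to zero in probability.*

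- *(a) $1\le p<\infty$ and $\liminf n^{\beta(p)}\epsilon_n=0$. The process can be taken i.i.d., hence ARH(1).*
- *(b) $p=\infty$ and $\liminf n\epsilon_n/\log n<\infty$.*
- *(c) $p=\infty$ and $\liminf n\epsilon_n/\log n=0$. The process can be taken ARH(1).*

Since $\beta(1)=0$, no sequence $\epsilon_n\to0$ is consistent in trace norm for all these processes.

*Proof.* Put $q_i=2^{-i}$ for $i\ge1$. In each case we choose increasing sample sizes $n_i$ with $q_i\ge1/\log n_i$, and disjoint finite sets $G_i$ of cardinalities $m_i$. Let $L_t$ be i.i.d. labels with $\mathbb P(L_t=v)=q_i/m_i$ for $v\in G_i$. Let $\sigma_t,\omega_t$ be fair signs, independent of each other and of the labels, and let $(e_v,e_v')_v$ be an orthonormal family. The three processes below have $\theta_j=0$ for $j\ge3$. Limits are taken along $n=n_i$, and we drop the index $i$.

**(a)** Take $\phi_t=\sigma_te_{L_t}$, so that $V=0$. With $\beta=\beta(p)$, choose the $n_i$ so that $\epsilon_n\le\epsilon:=q^2n^{-\beta}$. We use the notation of Section 3.3 for this value of $\epsilon$.

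Since $n\epsilon/\log n\to\infty$, (6) and (11) show that $\bar x\to0$ in probability, and that $C_n+\epsilon_nI\preceq2S$ with probability tending to one. On the latter event, $\|S^{-1/2}D_nS^{-1/2}\|_p\le2\|V_n\|_p$. Using (5) and compressing onto the span of $(e_v)_{v\in G}$, we obtain
$$2\|V_n\|_p\ge\frac{\|B\|_p}{n(q/m+\epsilon)}-o_{\mathbb P}(1),\qquad B=\sum_{1\le t\le n:\ L_{t-1},L_t\in G}\sigma_{t-1}\sigma_t\,e_{L_{t-1}}\otimes e_{L_t}.\tag{16}$$
The number $N$ of terms in $B$ has mean $nq^2\to\infty$ and variance at most $3nq^2$. So $N\ge nq^2/2$ with probability tending to one.

If $p<2$, take $m=n^3$. With probability tending to one, no label of $G$ occurs twice, and then $\|B\|_p=N^{1/p}$. Since $q/m\le\epsilon$, the fraction in (16) is at least
$$\frac{(nq^2/2)^{1/p}}{2q^2n^{1/p}}\ge\frac14.$$

If $p\ge2$, take $m=\lceil n^\beta\rceil$. The products $\sigma_{t-1}\sigma_t$ are independent fair signs. Given the labels, $\|B\|_2^2$ therefore has mean $N$ and second moment at most $3N^2$. By the Paley-Zygmund inequality, $\|B\|_2\ge q\sqrt n/2$ with probability at least $1/12-o(1)$. We also have
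$$\|B\|_p\ge m^{1/p-1/2}\|B\|_2,\qquad q/m+\epsilon\le2qn^{-\beta},\qquad\beta\Big(\frac1p+\frac12\Big)=\frac12.$$
On that event the fraction in (16) is at least $1/6$. This proves (a).

**A common event for (b) and (c).** Put $\ell=\lceil(\log n)/10\rceil$, $m=\lfloor qn/\ell\rfloor$ and $\pi=q/m$, so that $n\pi/\ell\to1$. Call $v\in G$ *good* if it occurs exactly $\ell$ times among $L_{-1},\dots,L_n$, always at times $1\le t\le n-1$ with $\omega_t=1$. For large $i$, this has probability
$$\binom{n-1}\ell\Big(\frac\pi2\Big)^\ell(1-\pi)^{n+2-\ell}\ge(2e+o(1))^{-\ell}\ge n^{-1/5}.$$
The number of good labels thus has mean at least $n^{3/4}$ for large $i$. Changing one pair $(L_t,\omega_t)$ changes this number by at most $2$, so its variance is at most $2(n+2)$ by the Efron-Stein inequality. A good label therefore exists with probability tending to one.

In both constructions below, a good label $v$ has the following properties, for some $0<\kappa\le1$:

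- The sequence $y_t=\langle e_v,\phi_t\rangle$, $-1\le t\le n$, equals $\pm1$ at $\ell$ times in $\{1,\dots,n-1\}$ and vanishes elsewhere.
- We have $\langle e'_v,\phi_t\rangle=\kappa y_{t-1}$ for $0\le t\le n$.

The empirical mean of $y$ is at most $\ell/n$ in absolute value. Hence $\langle e_v,C_ne_v\rangle$, $\langle e'_v,D_ne_v\rangle$ and $\langle e'_v,C_ne'_v\rangle$ equal $\ell/n$, $\kappa\ell/n$ and $\kappa^2\ell/n$, up to factors $1+o(1)$. Consequently
$$\|V_n\|\ge\frac{\langle e'_v,D_ne_v\rangle}{\sqrt{(\langle e_v,C_ne_v\rangle+\epsilon_n)(\langle e'_v,C_ne'_v\rangle+\epsilon_n)}}\ge\frac{1-o(1)}{1+n\epsilon_n/(\kappa^2\ell)}.\tag{17}$$

**(b)** Choose the $n_i$ so that $n\epsilon_n/\ell$ stays bounded, and take
$$\phi_t=\sigma_te_{L_t}+\sigma_{t-1}\omega_{t-1}e'_{L_{t-1}}.$$
Averaging over $\sigma_{t+1}$ and $\omega_t$ shows that $D=0$, so $V=0$. The lower bound (17), with $\kappa=1$, stays away from zero.

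**(c)** Put $\kappa_i=1/(4i)$ and choose the $n_i$ so that $n\epsilon_n\le\kappa_i^2\ell$. Let $\xi_t=\sigma_te_{L_t}$ if $\omega_t=1$, and $\xi_t=\sigma_te'_{L_t}$ otherwise. For $v\in G_i$ set $\rho e_v=\kappa_ie'_v$ and $\rho e'_v=0$. Then $\rho$ is compact, $\rho^2=0$, and $\phi_t=\xi_t+\rho\xi_{t-1}$ is ARH(1). Its covariance is diagonal, and
$$Ve_v=\kappa_i(1+\kappa_i^2)^{-1/2}e'_v,\qquad Ve'_v=0.$$
Thus $V$ is compact and $\|V\|\le1/4$. However, (17) gives $\|V_n\|\ge1/2-o(1)$ with probability tending to one. □

### 4.2 Necessity of the memory exponent

Short memory holds if $\theta_j=O(j^{-\alpha})$ for some $\alpha>1/2$. Below $1/2$, the threshold changes by a power of $n$.

**Theorem 9.** *Let $0<\alpha<1/2$.*

*(i) If $\theta_j=O(j^{-\alpha})$, $V$ is compact, $\epsilon_n\to0$ and $(\log n/n)^{2\alpha}/\epsilon_n\to0$, then $\|V_n-V\|\to0$ almost surely.*

*(ii) There is a process with $\theta_j=O(j^{-\alpha})$ and $V=0$ for which convergence in probability fails for every deterministic sequence with $\liminf n^{2\alpha}\epsilon_n<\infty$.*

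*Proof.* (i) We have $\Theta(n/u)=O((n/u)^{1/2-\alpha})$, so $\eta=O((u/n)^\alpha/\sqrt\epsilon)$ in Proposition 4(i). The proof of Theorem 3(b) applies with $c(\log n/n)^{2\alpha}$ in place of $c\log n/n$.

(ii) For $i\ge1$, let $(\sigma_{i,t})_t$ be i.i.d. fair signs. Let $(\omega_{i,t})_t$ be a stationary fair sign that is redrawn with probability $2^{-i}$ at each step. Take all these sequences independent and put
$$\phi_t=\sum_{i\ge1}2^{-\alpha i}\big(\sigma_{i,t}e_i+\sigma_{i,t-1}\omega_{i,t}e'_i\big).$$
This process is bounded and has $D=0$. Couple it with a copy that has an independent past and the same future signs and redraws. For $j\ge3$ this gives
$$\theta_j^2\le8\sum_i4^{-\alpha i}(1-2^{-i})^{j-1}=O(j^{-2\alpha}).$$

Given $n\ge2$, choose $i$ with $n\le2^i<2n$. With probability at least $1/8$, $\omega_{i,t}=1$ for all $0\le t\le n$. On this event, $\langle e_i,C_ne_i\rangle$, $\langle e'_i,D_ne_i\rangle$ and $\langle e'_i,C_ne'_i\rangle$ all equal $4^{-\alpha i}(1+o_{\mathbb P}(1))$. The first inequality in (17) then gives $\|V_n\|\ge(1-o_{\mathbb P}(1))/(1+2n^{2\alpha}\epsilon_n)$. □

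In particular, the condition on $\epsilon_n$ in [3] already suffices in operator norm when $\theta_j=O(j^{-1/6})$.

## 5 Relation to other results and discussion

The arguments of [1, 2, 3, 5] bound $C_n-C$ and $D_n-D$ first and then perturb the inverse square roots. This costs a factor $\epsilon_n^{-3/2}$, which explains the exponent $1/3$. Bounds on the unnormalized operators under ergodicity and mixing are given in [12].

Measuring errors relative to $C+\epsilon I$ is a standard idea in kernel regression [13] and in Koopman operator learning [14]. For independent data, the sufficiency of $n\epsilon_n/\log n\to\infty$ follows from that idea and the operator Bernstein inequality [9], and we claim no novelty for that special case. Fan and Lian [15] obtain minimax rates for kernel CCA from independent data under eigenvalue decay assumptions. Theorem 3 makes no such assumption.

For dependent matrices, the Bernstein inequalities of [16] and [17] assume geometric $\beta$-mixing and geometric $\tau$-mixing respectively. They involve the ambient dimension and additional logarithmic factors. The inequalities of [18, 19] concern Markov chains with a spectral gap or with geometric ergodicity. Those of [20, 21] control Hilbert norms, such as the Hilbert-Schmidt norm, in which Theorem 8(a) rules out going below $n^{-1/2}$. Proposition 4 is specific to second moments, but it reaches the independent-data order $\sqrt{\log n/(n\epsilon)}$ under polynomial forgetting alone.

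Several of our devices are borrowed. The coefficient $\theta_j$ is a uniform, quadratic version of the coupling coefficient of Dedecker and Prieur [22]. Its summability condition is modeled on that of Maxwell and Woodroofe [23], and dyadic martingale decompositions are used for scalar sums in [24]. The occupancy argument in Theorem 8 adapts the familiar coupon-collector example for matrix concentration.

To our knowledge, the new results are the exact thresholds across the Schatten scale, the autoregressive endpoint, and the validity of the thresholds without mixing. They rest on the variance recursion (9) and on Lemma 6(ii).

## 6 Application to a population dynamics model

### 6.1 The Lotka-Volterra chain

The experiments of [3] use a Markov chain on $[0,1]^4$. Each step applies a bounded Lotka-Volterra drift and adds Gaussian noise. Each coordinate that leaves $[0,1]$ is then redrawn, independently and uniformly, within $0.01$ of the boundary it crossed. The features of this chain are not shown in [3] to be ARH(1), but the hypotheses of Theorem 3 are easy to check.

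The transition density lies between two positive constants, and so does the density of the invariant law $\mu$. By Doeblin's condition, the stationary chain is uniformly mixing at a geometric rate. It therefore has short memory for any bounded kernel on the state.

Its transition operator has a bounded integral kernel with respect to $\mu$, so it is Hilbert-Schmidt on $L^2(\mu)$. The isometry $C^{1/2}f\mapsto f-\int f\,d\mu$ identifies $V^*$ with a compression of that operator. Hence $V\in\mathcal S_2$.

Theorem 3 now applies to any data-driven rule, including cross-validation. A rule that selects $\epsilon_n$ in $[n^{-1/2},1/\log n]$ is almost surely consistent in Hilbert-Schmidt norm. A rule that selects it in $[(\log n)^2/n,1/\log n]$ is almost surely consistent in operator norm.

### 6.2 Discussion

The thresholds of Theorems 3 and 8 are exact over classes of processes and bounded kernels. A particular kernel with rapidly decaying eigenvalues may tolerate less regularization. We give rates only for the relative error, since a rate for $V_n-V$ would require a further assumption on the regularization bias. For long memory, a logarithmic gap remains between the two parts of Theorem 9.
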